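# How fast can scenario methods converge for linear two-stage stochastic programs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best convergence exponent of problem-independent scenario generation for linear two-stage stochastic programs with bounded first-stage set and deterministic technology matrix. Let the $d$-dimensional random vector have a positive Schwartz density, for example a normal one. For the $L_p$ error of the optimal value, $1<p\le2$, the exponent is
$$\beta_d(p)=\frac1p\Big(1-\prod_{i=1}^d\Big(1-\frac1{p(i+1)}\Big)\Big)^{-1},$$
and for $2<p<\infty$ it is $\beta_d(2)$. A randomized rule with positive weights attains this rate on every such program, up to an arbitrarily slowly growing factor. No method does better, up to such a factor, on a Baire-generic member of an explicit family of programs. This persists under the geometric condition of Heitsch, Leövey and Römisch and with effective dimension one. In particular, the root mean square rate $O(n^{-1+\delta})$ for all $\delta>0$ can be guaranteed if and only if $d\le3$.

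## 1 Introduction

- A stochastic program is solved numerically after its distribution $P$ on $\mathbb R^d$ has been replaced by a discrete one. By a *scenario method* we mean a sequence of random probability measures $Q_n$ with at most $n$ atoms, which may depend on $P$ but not on the other data of the program. With $v$ denoting the optimal value, its error is
$$e_{n,p}=\big(\mathbb E\,|v(Q_n)-v(P)|^p\big)^{1/p}.$$

- Known rates, besides the Monte Carlo rate $O(n^{-1/2})$:

  (a) Optimal quantization yields $O(n^{-1/d})$ for Lipschitz integrands (Graf-Luschgy 00).

  (b) Under a geometric condition, the ANOVA terms of order at most two of a two-stage integrand have mixed Sobolev smoothness. This leads to the estimate $C(\delta)n^{-1+\delta}+O(\sqrt\varepsilon)$ for Quasi-Monte Carlo (QMC) rules if the effective superposition dimension satisfies $d_S(\varepsilon)\le2$ (Heitsch-Leövey-Römisch 16, Leövey-Römisch 15). The second term does not decrease with $n$.

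  (c) No $n$-point rule on the $d$-dimensional sphere integrates all kinks $|\langle a,\cdot\rangle|$, $|a|=1$, with error $o(n^{-1/2-3/(2d)})$ (Bourgain-Lindenstrauss-Milman 89). This worst case ranges over all directions. It gives no bound for a fixed program or under a geometric condition.

- We ask which rate the smoothing effect behind (b) can deliver when no remainder is allowed. For bounded first-stage sets, deterministic technology matrices and positive Schwartz densities, the answer is the exponent $\beta_d(p)$ (Theorems 2 and 3). In the mean square case:

| $d$ | 2 | 3 | 4 | 10 | 200 | $d\to\infty$ |
|---|---|---|---|---|---|---|
| $\beta_d(2)$ | $4/3$ | $32/29$ | $64/65$ | $0.753$ | $0.543$ | $\frac12+\frac{1+o(1)}{\sqrt{\pi d}}$ |

- The closest earlier results concern the quadratic discrepancy of convex bodies. In the plane, its optimal order for a polygon under a short interval of rotations is $N^{2/5}$ (Bilyk-Mastrianni 23, Beretti 24, building on Brandolini-Travaglini 22). Bramati-Brandolini-Monguzzi 26 treat bodies in $\mathbb R^d$ with two rates of Fourier decay. From these papers we take the ideas of averaging over tilted frequency boxes and of using anisotropic lattices. Here $d$ scales interact, the weights are arbitrary, the lower bound for $p<2$ cannot rest on Parseval's identity, and the bounds must survive minimization.

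- Smoothing by integration is due to Griebel-Kuo-Sloan 13 and the papers in (b). We also use bump functions as in Bakhvalov 59, the divergence theorem on faces as in Brandolini-Colzani-Travaglini 97, and rules assembled from unit cubes as in Dũng-Nguyen 22. Lemma 2 is in the spirit of Bubeck-Eldan 16.

## 2 The two-stage model and the exponent

Let $d\ge2$. The programs under study are
$$v(P)=\min\Big\{\int_\Xi f(x,\xi)P(d\xi):x\in X\Big\},\qquad f(x,\xi)=\langle c,x\rangle+\Phi\big(q(\xi),h(\xi)-T(\xi)x\big),$$
with $\Phi(u,t)=\inf\{\langle u,y\rangle:Wy=t,\ y\ge0\}$. The maps $q,h,T$ are affine, and $\Xi\subseteq\mathbb R^d$ is a convex polyhedron with $P(\Xi)=1$. Throughout, $X\subset\mathbb R^m$ is a nonempty *bounded* convex polyhedron.

**Lemma 1** (Walkup-Wets 69). *The set where $\Phi$ is finite is a union of finitely many convex polyhedral cones $\mathcal K_i$. On this set $\Phi$ is continuous and convex in $t$, and on each $\mathcal K_i$ it agrees with a bilinear form.*

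Thus $f(x,\cdot)$ agrees with a polynomial $f_i(x,\cdot)$ of degree at most two on
$$\Xi_i(x)=\{\xi\in\Xi:(q(\xi),h(\xi)-T(\xi)x)\in\mathcal K_i\}.$$
The coefficients of these polynomials are bounded on $X$.

The *cells* of a finite family of affine hyperplanes are the components of the complement of its union. We call the family *$\Gamma$-transversal*, $\Gamma\ge1$, if every subspace $\mathcal N$ spanned by some of its normals satisfies
$$|a|\le\Gamma\,|(a_1,\dots,a_r)|\qquad(a\in\mathcal N,\ r=\dim\mathcal N).$$

**Assumptions.** The first four are those behind (b).

- (A1) The second stage is primal and dual feasible for all $(x,\xi)\in X\times\Xi$.
- (A2) $P$ has finite second moments.
- (A3) $P$ has a product density with continuous factors.
- (A4) For $x\in X$, no common facet of adjacent sets $\Xi_i(x)$ is parallel to a coordinate axis.
- (A5) $P$ has a density $\rho$ in the Schwartz space on $\mathbb R^d$.
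- (A6) There are $\Gamma,\ell_0$ such that each $x\in X$ admits a $\Gamma$-transversal family of at most $\ell_0$ hyperplanes, each cell of which meets $\Xi$ within a single set $\Xi_i(x)$.

Nondegenerate normal and lognormal distributions satisfy (A5).

Fix $1<p<\infty$ and put $\bar p=\min\{p,2\}$,
$$\sigma_j=\prod_{i=j}^d\Big(1-\frac1{\bar p(i+1)}\Big),\qquad \beta=\beta_d(p)=\frac1{\bar p(1-\sigma_1)},\qquad \alpha_j=\frac{\beta\,\sigma_{j+1}}{j+1},$$
where $\sigma_{d+1}=1$. Since $\alpha_j=\bar p\beta(\sigma_{j+1}-\sigma_j)>0$, telescoping gives
$$\sum_{j=1}^d\alpha_j=1,\qquad (j+1)\alpha_j+\frac1{\bar p}\sum_{i>j}\alpha_i=\beta\quad(j=1,\dots,d).\tag{1}$$

We write $\hat g(k)=\int g(\xi)e^{-2\pi\mathrm i\langle k,\xi\rangle}d\xi$. When $j$ is fixed, $\xi''=(\xi_{j+1},\dots,\xi_d)$, and likewise for other vectors. In any dimension, $\kappa\ge0$ denotes a smooth function with compact support in the open cube $\{|y|_\infty<1\}$ whose integer translates sum to one. The constant $C$ may change from line to line.

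## 3 Optimal values and quadrature errors

The usual stability estimate involves the supremum of the quadrature error over $X$. Convexity allows us to use a bounded number of points instead.

**Lemma 2.** *Let $F$ be continuous and convex on $X$, and let $t>0$. There is a set $Y\subset X$ of at most $C(m)$ points such that every convex $G:X\to\mathbb R$ with $|G-F|\le t$ on $Y$ satisfies $|\inf G-\min F|\le4t$.*

*Proof.* We may assume that $X$ has dimension $m\ge1$ and that $\min F=F(0)=0$. The set $K=\{x\in X:F(x)\le t\}$ is a convex body. By John's theorem, after a linear change of variables, $B(z,1)\subset K\subset B(z,m)$ for some $z$. Since $|z|\le m$,
$$\{F\le3t\}\subset3K\subset B(z,5m).$$
Put $\eta=1/(2\sqrt m)$. Let $Y$ consist of $0$, the points $z\pm e_i$, and a maximal $\eta$-separated subset of $X\cap B(z,5m+1)$.

If $|G-F|\le t$ on $Y$, then $\inf G\le G(0)\le t$. Moreover, $G\le2t$ on the convex hull of the points $z\pm e_i$, which contains $B(z,2\eta)$.

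Given $y\in X$, let $\lambda=\min\{1/2,(5m+1)/|y-z|\}$. Choose $y'\in Y$ within distance $\eta$ of $z+\lambda(y-z)$. Then $y'=\lambda y+(1-\lambda)z'$ with $z'\in B(z,2\eta)$, so
$$G(y')\le\lambda G(y)+2(1-\lambda)t.$$
If $\lambda=1/2$, then $G(y')\ge-t$ gives $G(y)\ge-4t$. Otherwise $|y'-z|>5m$, so $G(y')>2t$ and hence $G(y)>2t$. ∎

In the opposite direction, quadrature errors can be recovered from optimal values by varying the first-stage cost. Let $\mathcal M$ be the centered Hardy-Littlewood maximal operator on $\mathbb R$.

**Lemma 3.** *Let $F,G$ be convex, nonincreasing and 1-Lipschitz on $[-1,1]$, with $F$ differentiable, and put*
$$w(c)=\min_y\{cy+G(y)\}-\min_y\{cy+F(y)\}.$$
*If $|x|<1$, $\bar c=-F'(x)$ and $[\bar c-\delta,\bar c+\delta]\subset J\subset[0,1]$ with $\delta>0$, then*
$$|G(x)-F(x)|\le12\,\delta^{-1}\mathcal M(w1_J)(\bar c).$$

*Proof.* The function $G^\circ(c)=\min_y\{c(y-x)+G(y)\}$ is concave and attains its maximum $G(x)$ at some $c'\in[0,1]$. The analogous function $F^\circ$ attains its maximum $F(x)$ at $\bar c$, and $G^\circ-F^\circ=w$. Hence $G(x)-F(x)\ge w(\bar c)$, with equality if $c'=\bar c$. By continuity, $|w(\bar c)|\le\mathcal M(w1_J)(\bar c)$.

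It remains to bound $G(x)$ from above when $c'\ne\bar c$, say $c'>\bar c$. Let $r=\min\{c'-\bar c,\delta\}$, $s\in(\bar c,\bar c+r/2)$ and $s'=s+r/2$. Concavity and $F^\circ(s')\le F^\circ(s)\le F(x)$ yield
$$G(x)\le G^\circ(s')+\frac{c'-s'}{r/2}\big(G^\circ(s')-G^\circ(s)\big)\le F(x)+\frac3\delta\big(|w(s)|+|w(s')|\big).$$
Averaging over $s$ proves the claim. ∎

## 4 Iterated projections of two-stage integrands

Under transversality, every integration gains one order of Fourier decay. For $j=1,\dots,d$ define
$$H_{j,\tau}(\xi'')=\int_{\mathbb R^j}g(\xi)e^{-2\pi\mathrm i\tau\xi_j}\,d\xi_1\cdots d\xi_j.$$
For $j=d$ this is a number, and its norms are its absolute value.

**Proposition 1.** *Let $g$ be continuous on $\mathbb R^d$. Suppose that on each cell $\Pi$ of a $\Gamma$-transversal family of at most $\ell_0$ hyperplanes, $g$ agrees with some $g_\Pi\in C^\infty(\mathbb R^d)$. Suppose that all $g_\Pi$ are supported in one axis-parallel cube of side 2 and have derivatives of orders $0,\dots,d+2$ bounded by $K$. Then, for $1<s\le2$ and $\tau\ne0$,*
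$$\sup|H_{j,\tau}|+\|\hat H_{j,\tau}\|_{L_s(\mathbb R^{d-j})}\le C(d,\ell_0,s)\,K\,\Gamma^{3d}\,|\tau|^{-j-1}.$$

*Proof.* Let $k=(0,\dots,0,\tau,k'')$ and $\mathbf e(\xi)=e^{-2\pi\mathrm i\langle k,\xi\rangle}$, so that $\hat H_{j,\tau}(k'')=\hat g(k)$. As $g$ is Lipschitz,
$$2\pi\mathrm i\tau\,\hat g(k)=\sum_\Pi\int_\Pi(\partial_jg_\Pi)\,\mathbf e.\tag{2}$$

Let $F$ be a face of codimension $r\ge0$ of a closed cell. By transversality its normal space is a graph $\{(y,Zy):y\in\mathbb R^r\}$ with $1+\|Z\|^2\le\Gamma^2$. Its tangent space is therefore $\{(-Z^\top y,y):y\in\mathbb R^{d-r}\}$.

If $r<j$, the tangent space contains a vector $u$ with $u_j=1$, $u''=0$ and $|u|\le\Gamma$. Then $\langle k,u\rangle=\tau$. For smooth, compactly supported $\psi$, the divergence theorem gives
$$2\pi\mathrm i\tau\int_F\psi\,\mathbf e=\int_F(\partial_u\psi)\,\mathbf e-\sum_{F'}\langle u,n_{F'}\rangle\int_{F'}\psi\,\mathbf e,$$
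where $F'$ runs over the facets of $F$, with outer unit normals $n_{F'}$ relative to $F$.

Each use of this identity raises the codimension by at most one. We may thus apply it $j$ times to (2), and obtain
$$\hat g(k)=\tau^{-j-1}\sum_F\int_F\psi_F\,\mathbf e.$$
The sum has at most $C$ terms, all of codimension at most $j$. The functions $\psi_F$ do not depend on $k$ and are supported in the cube. Their derivatives up to order $d-j+1$ are bounded by $CK\Gamma^j$.

Parametrize a face of codimension $r$ by $(y,\xi'')$, where $y=(\xi_{r+1},\dots,\xi_j)$. The Jacobian is at most $\Gamma^r$, and $\xi_j$ becomes an affine function $\lambda_F(y,\xi'')$. By uniqueness of Fourier transforms,
$$H_{j,\tau}(\xi'')=\tau^{-j-1}\sum_F\int_{\mathbb R^{j-r}}(1_{F^*}\psi_F^*)(y,\xi'')\,e^{-2\pi\mathrm i\tau\lambda_F(y,\xi'')}dy$$
for almost all $\xi''$. Here $F^*$ is an intersection of at most $\ell_0$ half-spaces. The function $\psi_F^*$ is supported in a cube of side 2, with derivatives up to order $d-j+1$ bounded by $CK\Gamma^{3d}$. Since $H_{j,\tau}$ is continuous, the supremum bound follows.

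For fixed $y$, the Fourier transform of $\psi_F^*(y,\cdot)$ has $L_s$ norm at most $CK\Gamma^{3d}$. By M. Riesz's theorem on the Hilbert transform, multiplying a function by the indicator of a half-space increases the $L_s$ norm of its Fourier transform by at most a factor $C(s)$. The linear phase does not change this norm. Minkowski's inequality in $y$ completes the proof. ∎

## 5 Error estimates for anisotropic rules

Let $N\ge1$, $A_j=N^{\alpha_j}$ and $A=\operatorname{diag}(A_1,\dots,A_d)$. We use points $\xi(z)$, $z\in\mathbb Z^d$, with coordinates
$$\xi_j(z)=A_j^{-1}\big(z_j+\delta_j(z_{j+1},\dots,z_d)\big).$$
An axis-parallel cube of side 2 contains at most $3^dN$ of them. The offsets are chosen in one of two ways.

- *Shifted lattice*, if $p\le2$. Put $\xi(z)=A^{-1}L^{-\top}(z+\Delta)$, where $L$ is unit lower triangular. The entries of $\Delta$ and those of $L$ below the diagonal are independent and uniform on $[0,1]$.
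- *Tree*, if $p>2$. All offsets $\delta_j(z_{j+1},\dots,z_d)$ are independent and uniform on $[0,1]$.

Let $g_j=\int g\,d\xi_1\cdots d\xi_{j-1}$ and
$$M_j=\frac1{A_j\cdots A_d}\sum_{z_j,\dots,z_d}g_j\big(\xi_j(z),\dots,\xi_d(z)\big),\qquad M_{d+1}=\int g.$$
The quadrature error $N^{-1}\sum_zg(\xi(z))-\int g$ is the sum of the terms $R_j(g)=M_j-M_{j+1}$.

**Proposition 2.** *Let $g$ be as in Proposition 1, $\eta_j=A_j^{-j-1}$ and $N_j=A_{j+1}\cdots A_d$. Then*
$$|R_j(g)|\le CK\Gamma^{3d}\eta_j,\qquad\big(\mathbb E|R_j(g)|^s\big)^{1/s}\le CK\Gamma^{3d}\eta_jN_j^{-1/\min\{s,2\}},\tag{3}$$
*where $1<s\le2$ for the lattice, $2\le s<\infty$ for the tree, and $C=C(d,\ell_0,s)$.*

*Proof.* We have
$$R_j(g)=\frac1{N_j}\sum_{z''}\Big[\frac1{A_j}\sum_{z_j}g_j(\xi_j(z),\xi''(z))-\int g_j(t,\xi''(z))\,dt\Big].$$
At most $3^dN_j$ brackets are nonzero. By Poisson summation and Proposition 1, each is bounded by $\sum_{l\ne0}\sup|H_{j,lA_j}|\le CK\Gamma^{3d}\eta_j$. This is the first bound.

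For the tree, the brackets are independent and centered given the offsets of levels above $j$. Hoeffding's inequality gives the second bound.

For the lattice, $M_1$ is a periodic function of $\Delta$ with Fourier coefficients $\hat g(ALz)$, and $M_j$ is its mean over $\Delta_1,\dots,\Delta_{j-1}$. So $R_j(g)$ retains exactly the coefficients with $z_1=\dots=z_{j-1}=0\ne z_j$. Since $s\le2$, Parseval's identity gives, with sums over these $z$,
$$\mathbb E_\Delta|R_j(g)|^s\le\Big(\sum|\hat g(ALz)|^2\Big)^{s/2}\le\sum\big|\hat H_{j,z_jA_j}\big((ALz)''\big)\big|^s.$$
For $i>j$ we have $(Lz)_i=z_i+L_{ij}z_j+\sum_{j<l<i}L_{il}z_l$, and $L_{ij}z_j$ is uniform modulo one. Summing over $z_i$ and averaging over $L_{ij}$, successively for $i=d,\dots,j+1$, therefore produces Lebesgue integrals:
$$\mathbb E|R_j(g)|^s\le N_j^{-1}\sum_{l\ne0}\|\hat H_{j,lA_j}\|_s^s.$$
Proposition 1 now applies. ∎

**The scenario method.** For $\nu\in\mathbb Z^d$ put
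$$\rho_\nu=\rho\,\kappa(\cdot-\nu),\qquad N^\nu=c_d\,n\,(1+|\nu|)^{-d-1},\qquad c_d^{-1}=3^d\sum_\nu(1+|\nu|)^{-d-1}.$$
Whenever $N^\nu\ge1$, generate points $\xi^\nu(z)$ as above with $N=N^\nu$. Let
$$\tilde Q_n=\sum_{N^\nu\ge1}\frac1{N^\nu}\sum_z\rho_\nu(\xi^\nu(z))\,\delta_{\xi^\nu(z)},\qquad Q_n=\tilde Q_n/\tilde Q_n(\mathbb R^d).$$
There are at most $n$ atoms, and they lie in $\{\rho>0\}\subset\Xi$. If $\tilde Q_n=0$, which can happen only for small $n$, take any Dirac measure in $\{\rho>0\}$.

**Theorem 1.** *Assume (A1), (A5) and (A6). Then this method satisfies*
$$e_{n,p}\le C\,\Gamma^{3d}\,n^{-\beta_d(p)}\qquad(n\ge n_0).$$
*The numbers $C,n_0$ depend only on $p,d,m,\ell_0$ and on bounds for the Schwartz seminorms of $\rho$ and the coefficients of the $f_i(x,\cdot)$.*

*Proof.* The density vanishes outside the interior of $\Xi$. Hence $g_\nu=f(x,\cdot)\rho_\nu$, extended by zero, satisfies the hypotheses of Proposition 1. The constants $K=K_\nu$ are uniform in $x$ and decay faster than every power of $|\nu|$.

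Put $R_j(x)=\sum_{N^\nu\ge1}R_j(g_\nu)$, and from now on define $\eta_j,N_j$ with $N=n$. The ratio $n/N^\nu$ grows polynomially in $|\nu|$. So $R_j(x)$ satisfies (3), with $CK\Gamma^{3d}$ replaced by a constant $C_\Gamma=C\Gamma^{3d}$.

Truncation and normalization cause an error $O(n^{-M})$ for every $M$, uniformly in $x$ and in the randomization. Indeed, the omitted cubes have $1+|\nu|>(c_dn)^{1/(d+1)}$. For the smooth functions $g=\rho_\nu$, the quantities $H_{j,\tau}$ decay faster than every power of $|\tau|$ and $|\nu|$. The first part of the proof of Proposition 2 and $\alpha_j>0$ then give $\tilde Q_n(\mathbb R^d)=1+O(n^{-M})$. Also, $\int|f(x,\cdot)|\,d\tilde Q_n\le3^d\sum_\nu K_\nu$.

Since $\eta_d=n^{-\beta}$ and $N_d=1$, this error can be absorbed in $R_d(x)$. Thus
$$\int f(x,\cdot)\,d(Q_n-P)=\sum_{j=1}^dR_j(x).$$
Lemma 2, applied to the two convex objectives, yields
$$\mathbb P\big(|v(Q_n)-v(P)|>4dt\big)\le C(m)\sum_j\sup_{x\in X}\mathbb P\big(|R_j(x)|>t\big)\qquad(t>0).$$

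By (1), $\eta_jN_j^{-1/\bar p}=n^{-\beta}$. If $p\le2$, choose $s\in(1,p)$. The $j$th supremum is then at most $(C_\Gamma\eta_j/t)^s/N_j$, and it vanishes for $t>C_\Gamma\eta_j$. If $p>2$, choose $s>p$. The supremum is then at most $\min\{1,(C_\Gamma n^{-\beta}/t)^s\}$. In both cases its integral against $t^{p-1}dt$ is at most $C\,C_\Gamma^p\,n^{-p\beta}$. ∎

**Question.** Is (A6) a serious restriction?

**Answer for deterministic $T$.** Take finitely many linear forms defining the cones $\mathcal K_i$ and evaluate them at $(q(\xi),h(\xi)-Tx)$. The resulting nonconstant affine functions of $\xi$ define hyperplanes with the cell property in (A6). Their normals do not depend on $x$, so transversality requires only that finitely many determinants be nonzero.

If the normals are rotated by $U\in SO(d)$, each determinant is an analytic function of $U$ that does not vanish identically. Hence (A6), and for the same reason (A4), holds for all rotations outside a closed null set. A slow change of coordinates removes the condition altogether.

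**Theorem 2.** *Assume (A5), and let $0<\omega_n\to\infty$. There is a scenario method, depending only on $P$, $p$ and $(\omega_n)$, such that*
$$e_{n,p}=O\big(\omega_n\,n^{-\beta_d(p)}\big)$$
*for every program with (A1) and deterministic $T$.*

*Proof.* For $0<t\le1$ let $V_t$ be upper triangular with entries $t^{l-i}/(l-i)!$, $l\ge i$. The substitution $\xi=V_t^\top\tilde\xi$ replaces a normal $a$ by $V_ta$. The coordinate $(V_ta)_i$ is the $(i-1)$st derivative of the polynomial $\sum_la_lt^{l-1}/(l-1)!$.

Let $a^1,\dots,a^r$ be a basis of one of the finitely many subspaces spanned by normals. The determinant of the first $r$ coordinates of $V_ta^1,\dots,V_ta^r$ is the Wronskian of $r$ linearly independent polynomials. It is therefore a nonzero polynomial in $t$ of degree at most $d^2$. By Cramer's rule, the transformed program satisfies (A6) with $\Gamma\le Ct^{-d^2}$ for all small $t$.

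The other quantities entering Theorem 1 are bounded uniformly in $t$. Apply that theorem in the coordinates $\tilde\xi$ with $t=\min\{1,\omega_n^{-1/(3d^3)}\}$. ∎

## 6 Lower bounds for all scenario methods

**Example.** A producer adjusts capacity by $x\in X=[-1,1]$ at unit price $c\in(0,1)$. After observing $d$ demands, the producer covers the largest shortfall at unit price one. Formally, $\Xi=\mathbb R^d$,
$$W=(\mathbf 1,-I),\qquad q=(1,0,\dots,0),\qquad T=\mathbf 1,\qquad h(\xi)=U^\top(\xi-b),$$
where $b\in\mathbb R^d$ and $U\in SO(d)$ has columns $u_1,\dots,u_d$. Then (A1) holds. With $\varphi(t)=\max\{0,t_1,\dots,t_d\}$, $u_0=u_1+\dots+u_d$ and $\theta=(U,b,c)$, the integrand is
$$f_\theta(x,\xi)=cx+\varphi\big(U^\top(\xi-b-xu_0)\big).$$

Throughout this section, $P$ has a continuous, positive density $\rho$ on $\mathbb R^d$ and finite first moments. For a signed measure $Q$ with finite support put
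$$E_U(b)=\int\varphi\big(U^\top(\xi-b)\big)(Q-P)(d\xi).$$

**Proposition 3.** *Let $1<p\le2$, let $\mathcal U\subset SO(d)$ be open and nonempty, and let $B$ be an open ball. There is $c_0>0$ such that every signed measure $Q$ supported on at most $n$ points, $n\ge1$, satisfies*
$$\int_{\mathcal U}\int_B|E_U(b)|^p\,db\,dU\ge c_0\,n^{-p\beta_d(p)}.$$

*Proof.* After rotating coordinates we may assume $I\in\mathcal U$. Below, $S$ ranges over the group of unit lower triangular matrices, on which Lebesgue measure is right invariant. Let $U(S)$ be the Gram-Schmidt orthonormalization of the columns of $S$, and put $\mathcal E(S)=\|E_{U(S)}\|_{L_p(B)}$.

The map $S\mapsto U(S)$ has derivative $Y\mapsto Y-Y^\top$ at $I$, so it is a local diffeomorphism. It suffices to prove
$$\bar{\mathcal E}:=\|\mathcal E\|_{L_p(\mathcal S_1)}\ge C^{-1}n^{-\beta}$$
for a small bounded neighborhood $\mathcal S_1$ of $I$.

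For $t\in\mathbb R^{d-j}$ define the shear $\Sigma_{j,t}k=(k_1,\dots,k_j,k''+tk_j)$. Choose a neighborhood $\mathcal S_0$ of $I$ and $\gamma\in(0,1)$ such that $S\Sigma_{j,t}\in\mathcal S_1$ whenever $S\in\mathcal S_0$ and $|t|_\infty\le3\gamma$. Fix $\chi\in C_c^\infty(B)$ with $\chi=1$ on a smaller ball $B'$. Write
$$\mu(g)=\int\chi g\,d(Q-P),\qquad p'=p/(p-1).$$

*Step 1: thin frequency plates.* Fix $K_0$. Let $S\in\mathcal S_1$ and $r\ge1$, and let $g$ be a Schwartz function with
$$\operatorname{supp}\hat g\subset S\{k:|k_i|\le K_0r\ (i\le j),\ |k_i|\le K_0\ (i>j)\}.$$
We claim that
$$|\mu(g)|\le Cr^{j+1}\mathcal E(S)\|g\|_{p'}.\tag{4}$$

In the sense of distributions, $(\partial_1+\dots+\partial_d)\varphi=1-\prod_i1_{\{t_i\le0\}}$. Applying $\partial_1\cdots\partial_d$ gives $\pm\delta_0$. Thus, for $U=U(S)$, the function $\pm\varphi(U^\top\cdot)$ is a fundamental solution of $\mathcal D=\partial_{u_0}\partial_{u_1}\cdots\partial_{u_d}$. By Fubini's theorem,
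$$\mu(g)=\pm\int_BE_U(b)\,\mathcal D(\chi g)(b)\,db.$$
The matrix $U^\top S$ is upper triangular and bounded. On $\operatorname{supp}\hat g$, the forms $\langle u_i,\cdot\rangle$ are therefore $O(1)$ for $i>j$ and $O(r)$ for $0\le i\le j$. Leibniz's rule and Bernstein's inequality give $\|\mathcal D(\chi g)\|_{p'}\le Cr^{j+1}\|g\|_{p'}$. Hölder's inequality proves (4).

*Step 2: frequency boxes.* For any $A=(A_1,\dots,A_d)$ with all $A_i\ge1$ put
$$\Lambda(A)=\max_jA_j^{j+1}(A_{j+1}\cdots A_d)^{1/p}.$$
We construct a function $\Psi_A$ on $\mathcal S_0$ such that
$$|\mu(g)|\le\Psi_A(S)\|g\|_{p'},\qquad\|\Psi_A\|_{L_p(\mathcal S_0)}\le C\Lambda(A)\bar{\mathcal E},\tag{5}$$
the first bound holding for all Schwartz functions with $\operatorname{supp}\hat g\subset S\prod_i[-A_i,A_i]$.

The open cones $\mathcal C_j=\{k:|k_i|<2\gamma^{i-j}|k_j|\text{ for all }i\}$ cover $\mathbb R^d\setminus\{0\}$, as one sees by maximizing $\gamma^{-j}|k_j|$. Take a subordinate partition of unity on the sphere and decompose its $j$th part dyadically in $k_j$. This gives
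$$1=\zeta_0(k)+\sum_{j=1}^d\sum_r\zeta_j(k/r),$$
where $r$ runs over the powers of two with $r\ge1/\gamma$. All $\zeta_j$ are smooth and compactly supported. For $j\ge1$ they take values in $[0,1]$ and are supported in $\mathcal C_j\cap\{1/2<|k_j|<2\}$.

We split each dyadic piece into a fan of plates:
$$m_{j,r,l}(k)=\zeta_j(k/r)\,\kappa(rk''/k_j-l),\qquad l\in\mathbb Z^{d-j}.$$
For $j=d$ there is one term, with $\kappa=1$. If $m_{j,r,l}\ne0$, then $|l|_\infty\le2\gamma r+1\le3\gamma r$. The substitution $k=\Sigma_{j,l/r}(ry_1,\dots,ry_j,y'')$ turns $m_{j,r,l}$ into
$$\zeta_j\big(y_1,\dots,y_j,(y''+ly_j)/r\big)\,\kappa(y''/y_j).$$
These functions have a common compact support and uniformly bounded derivatives of each order.

Define $\hat g_{j,r,l}(k)=m_{j,r,l}(S^{-1}k)\hat g(k)$. By the last observation, $g_{j,r,l}$ satisfies the hypothesis of Step 1 with the matrix $S\Sigma_{j,l/r}\in\mathcal S_1$ and a fixed $K_0$. Moreover, the convolution kernels of these multipliers are bounded in $L_1$, so $\sup_l\|g_{j,r,l}\|_\infty\le C\|g\|_\infty$. Plancherel's theorem gives $\sum_l\|g_{j,r,l}\|_2^2\le\|g\|_2^2$. Neither bound uses the support of $\hat g$, so Riesz-Thorin interpolation yields
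$$\Big(\sum_l\|g_{j,r,l}\|_{p'}^{p'}\Big)^{1/p'}\le C\|g\|_{p'}.$$

By the support condition on $\hat g$, only indices with $r\le2A_j$ and $|l_i|\le\min\{2A_i+1,3\gamma r\}$ for $i>j$ contribute. Apply (4) to every piece, with $r=1$ for the piece belonging to $\zeta_0$. Hölder's inequality in $l$ gives the first part of (5) with
$$\Psi_A(S)=C\mathcal E(S)+C\sum_j\sum_{r\le2A_j}r^{j+1}\Big(\sum_l\mathcal E(S\Sigma_{j,l/r})^p\Big)^{1/p}.$$
The inner sum has at most $CA_{j+1}\cdots A_d$ terms. By right invariance, each has integral at most $\bar{\mathcal E}^p$ over $\mathcal S_0$. Summing the geometric series in $r$ proves the second part of (5).

*Step 3: a test function vanishing at the scenarios.* Put $A_i=K_1n^{\alpha_i}$, regard $A$ as a diagonal matrix, and fix $S\in\mathcal S_0$. The disjoint parallelepipeds
$$\{\xi:AS^\top\xi\in z+(0,1)^d\},\qquad z\in\mathbb Z^d,$$
have volume $1/(K_1^dn)$ and diameter at most $C/K_1$. For a sufficiently large constant $K_1$, at least $2n$ of them lie in $B'$. Choose $n$ of these that contain no atom of $Q$, and let $\mathcal Z$ be their index set.

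Fix $\psi\in C_c^\infty((0,1)^d)$ with $\psi\ge0$ and $\int\psi=1$. The function $g(\xi)=\sum_{z\in\mathcal Z}\psi(AS^\top\xi-z)$ satisfies
$$|\mu(g)|=\int g\,dP\ge K_1^{-d}\inf_{B'}\rho>0.$$
A smooth dyadic frequency decomposition gives $\psi=\sum_{i\ge0}\psi_i$ with
$$\operatorname{supp}\hat\psi_i\subset[-2^i,2^i]^d,\qquad|\psi_i(y)|\le C2^{-(d+2)i}(1+|y|)^{-d-1}.$$
The corresponding decomposition $g=\sum g^{(i)}$ converges uniformly. The $L_1$ and $L_\infty$ norms of $g^{(i)}$ are at most $C2^{-(d+2)i}$, and its Fourier support lies in $SA[-2^i,2^i]^d$. By (5),
$$1\le C\sum_{i\ge0}2^{-(d+2)i}\,\Psi_{2^iA}(S)\qquad(S\in\mathcal S_0).$$
By (1), $\Lambda(2^iA)\le C2^{(d+1)i}n^\beta$. Taking norms in $L_p(\mathcal S_0)$ gives $1\le Cn^\beta\bar{\mathcal E}$. ∎

To pass to optimal values, put $c_x(U,b)=P(\max_{1\le i\le d}\langle u_i,\xi-b\rangle>x)$. This function is jointly continuous, and $-c_x$ is the derivative in $x$ of the expected recourse cost. Since $\rho$ is continuous and positive,
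$$c_x-c_{x'}\ge\lambda(x'-x)\qquad(-1\le x\le x'\le1),\tag{6}$$
with $\lambda>0$ locally uniform in $(U,b)$. The programs whose solution is interior to $X$ thus form the nonempty open set
$$\Theta=\{(U,b,c):c_1(U,b)<c<c_{-1}(U,b)\}.$$

**Theorem 3.** *Let $P$ have a continuous, positive density and finite first moments, and let $1<p<\infty$.*

*(a) For every nonempty open $O\subset\Theta$ there is $c_O>0$ such that every scenario method satisfies*
$$\int_Oe_{n,p}(\theta)^p\,d\theta\ge c_O\,n^{-p\beta_d(p)}\qquad(n\ge1).$$

*(b) For every scenario method and every sequence $0<\omega_n\to\infty$, the set of $\theta$ with*
$$\limsup_{n\to\infty}\ \omega_n\,n^{\beta_d(p)}\,e_{n,p}(\theta)=\infty$$
*is residual in $\Theta$.*

*Proof.* (a) We may take $O$ bounded. Then Hölder's inequality reduces $p>2$ to $p=2$. By Fubini's theorem it suffices to treat a deterministic probability measure $Q$ with at most $n$ atoms.

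Take $(U_*,b_*,c_*)\in O$, with solution $x_*$. By continuity there are a product neighborhood $\mathcal U\times B_*\times J\subset O$ of this point, an open interval $J'\subset(-1,1)$ containing $x_*$, and $\delta>0$ such that
$$[c_x(U,b)-\delta,\,c_x(U,b)+\delta]\subset J\qquad\text{on }\mathcal U\times B_*\times J'.$$
After shrinking $\mathcal U$ and $J'$, all sets $B_*+xu_0$ contain one fixed ball $B$.

For fixed $(U,b)$, apply Lemma 3 to the expected recourse costs $F$ under $P$ and $G$ under $Q$. Then $G(x)-F(x)=E_U(b+xu_0)$ and $w(c)=v_\theta(Q)-v_\theta(P)$. By (6) and the boundedness of $\mathcal M$ on $L_p$,
$$\int_{J'}|E_U(b+xu_0)|^pdx\le C\int_J|v_\theta(Q)-v_\theta(P)|^p\,dc.$$
Integrate over $\mathcal U\times B_*$. The left side is then at least $|J'|\int_{\mathcal U}\int_B|E_U|^p$, and Proposition 3 applies.

(b) By Fatou's lemma, $e_{n,p}$ is lower semicontinuous in $\theta$. Hence the sets
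$$\{\theta:\omega_nn^\beta e_{n,p}(\theta)\le K\text{ for all }n\ge K\},\qquad K\in\mathbb N,$$
are closed in $\Theta$. By (a) they have empty interior. Their union contains every $\theta$ with finite upper limit. ∎

**Corollary 1.** *If $P$ has a positive Schwartz density, then $\beta_d(p)$ is the supremum of all $\beta'$ for which some scenario method has $e_{n,p}=O(n^{-\beta'})$ on every program with (A1) and deterministic $T$. The implied constant may depend on the program.*

*Proof.* Combine Theorems 2 and 3(b) with Baire's theorem. ∎

**Remark.** The set $O$ may be arbitrarily small, and the method may be tuned to it. Knowing $\theta$ to any fixed accuracy therefore does not improve the exponent. Proposition 3 allows negative weights, so for quadrature errors the lower bound also covers sparse grids.

## 7 Dimension reduction for normal distributions

Let $P=N(0,D)$ with $D=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1>\dots>\lambda_d>0$. In the Example, the demand vector $U^\top(\xi-b)$ has covariance $U^\top DU$, and $\xi$ is its vector of principal components. Varying $(U,b)$ means varying the eigenvectors and the mean of the demand in one fixed model. A QMC rule combined with principal component analysis is thus a scenario method in our sense.

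Recall that the effective dimensions satisfy $d_T(\varepsilon)=d_S(\varepsilon)=1$ if the ANOVA term belonging to $\xi_1$ carries at least the fraction $1-\varepsilon$ of the variance.

**Corollary 2.** *For every $\varepsilon\in(0,1)$ there are such a matrix $D$ and a nonempty open set $O\subset\Theta$ with the following properties.*

*(a) All programs in $O$ satisfy (A1)–(A6), and $d_T(\varepsilon)=d_S(\varepsilon)=1$ for every $x\in X$.*

*(b) If $d\ge4$ and $0<\delta<1-\beta_d(2)$, then for every scenario method the estimate $e_{n,2}=O(n^{-1+\delta})$ fails on a residual subset of $O$. This includes every $\delta\in(0,1/65)$.*

*Proof.* Take $\lambda_1=1$, and let $U_*\in SO(d)$ have first row $\mathbf 1^\top/\sqrt d$. The function $f_*(x,\xi)=cx+\max\{0,\xi_1/\sqrt d-x\}$ has standard deviation at least some $s_0>0$ for all $x\in X$. Moreover,
$$|f_\theta(x,\xi)-f_*(x,\xi)|\le|(\xi_2,\dots,\xi_d)|+\|U-U_*\|\,|\xi|+|b|.$$
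If $\lambda_2$, $\|U-U_*\|$ and $|b|$ are small, the right side has $L_2(P)$ norm at most $\sqrt\varepsilon\,s_0/2$. Then $f_\theta(x,\cdot)$ has standard deviation at least $s_0/2$, and its distance from the functions of $\xi_1$ is at most $\sqrt\varepsilon\,s_0/2$. Both effective dimensions therefore equal one.

Removing the closed null set of rotations on which (A4) or (A6) can fail leaves a nonempty open set $O$. Part (b) follows from Theorem 3(b) and $\beta_d(2)\le\beta_4(2)=64/65$. ∎

Proposition 3 and the same category argument give the analogous statement for the root mean square quadrature error at $x=0$. Hence the term $O(\sqrt\varepsilon)$ in estimate (b) of the Introduction cannot be dropped for $d\ge4$, whatever points and weights are used.

## 8 Conclusions

- For positive Schwartz densities, bounded $X$ and deterministic $T$, the best exponent of problem-independent scenario generation is $\beta_d(p)$. The upper bound also covers lognormal distributions and, under (A6), random $T$.
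- Iterated smoothing improves the mean square exponent of Monte Carlo by about $1/\sqrt{\pi d}$. The geometric condition, principal component analysis and effective dimension one do not raise the exponent that can be guaranteed.
- The constants depend on the dimensions and on the program, and the optimal rules have unequal weights. The results are compatible with rates near $n^{-1}$ observed at moderate sample sizes.
- The lower bounds hold on average over open sets and on residual sets. We make no claim for almost every $\theta$, nor for methods built from the exact problem data (Henrion-Römisch 22).
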